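# The Integrality Gap of Timing-Constrained Global Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Resource sharing algorithms for timing-constrained global routing return a convex combination of Steiner trees for each net, and only the averaged delays meet the timing constraints. We determine how much worse the best actual routing can be. We assume linear delays, at most $k$ sinks per net, and capacities at least logarithmic in the size of the routing graph.**

**The least factor that can be guaranteed for cycle time and congestion together is $(1+o(1))\log\log k/\log\log\log k$. For any fixed logic depth it is $(2+o(1))\log^*k$. At fixed depth, if the cycle time may grow by a fixed factor strictly between $2j-1$ and $2j+1$, the unavoidable congestion is of the order of the $j$-fold iterated logarithm of $k$. The lower bounds hold on two-layer grids with blockages and arbitrarily large, nonuniform capacities. A randomized polynomial-time rounding algorithm matches them.**

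**For Elmore delay with unrestricted depth and pin capacitances, the joint factor lies between $k-1$ and $k+1$.**

***Index Terms*—global routing, timing constraints, integrality gap, randomized rounding**

## I. Introduction

Provably good global routers work in two stages: they solve a fractional relaxation and then round it. Without timing constraints, the second stage is almost free if capacities are large [10], [12]. Held, Müller, Rotter, Scheifele, Traub, and Vygen [6] added static timing constraints to the first stage. Their guarantee [6, Theorem 14] concerns the fractional solution. In their experiments, rounding followed by rip-up and re-route recovers its quality. We ask how much of this can be guaranteed.

The difficulty is that different sinks can be late in different trees. Suppose that a net with sinks $v_1,\dots,v_k$ can leave its source through any of $k$ corridors. Corridor $i$ reaches every sink with delay 1, except for $v_i$, which needs a detour of delay 3. With a random corridor, each sink has average delay $1+2/k$. An actual tree must occupy two corridors or accept delay 3. Multiplying the number of nets and the capacities by a large number does not help, because one late sink determines the cycle time.

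### A. Rounding under delay constraints

The model of [6] was extended to interconnect optimization in [3], and a new routing oracle for it was given in [7]. We know of no earlier analysis of its integrality gap as a function of $k$.

Two standard arguments give upper bounds. Filtering in the style of Lin and Vitter [8] discards all trees with a very late sink and loses a factor $k+1$. Taking the union of $\mathcal O(\log k)$ random trees per net loses a constant factor in delay and $\mathcal O(\log k)$ in congestion.

For two-pin nets the question resembles the discrete time-cost tradeoff problem. There, Skutella [13] obtained constant bicriteria factors, and Daboul, Held, and Vygen [4] studied bounded depth. In that problem a choice determines one delay, whereas a Steiner tree determines $k$ delays.

The closest results are in network design. Marathe et al. [9] gave logarithmic bicriteria factors for cost and diameter. Chuzhoy, Gupta, Naor, and Sinha [2] proved doubly logarithmic hardness for priority and cost-distance Steiner trees. Recently, Gholami and Hajiaghayi [5] rounded the natural flow relaxation with a loss of $\mathcal O(\log k)$ in cost and in every path length, and proved a matching gap even for a common source. The relaxation of [6] is stronger, because it combines whole trees. We will see that its gap is exponentially smaller, but still unbounded.

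### B. Our contribution

Let $\alpha$ and $\beta$ be the factors lost in cycle time and congestion, and let $L$ bound the logic depth. For linear delays and at least logarithmic capacities, we prove the following worst-case bounds.

| Requirement | Unbounded depth | Fixed depth |
|---|---|---|
| $\alpha=\beta$ | $(1+o(1))\frac{\log\log k}{\log\log\log k}$ | $(2+o(1))\log^*k$ |
| fixed $\alpha\in(1,3)$ | $\beta=\Theta(\log k)$ | $\beta=\Theta(\log k)$ |
| fixed $\alpha\in(2j-1,2j+1)$, $j\ge2$ | $\beta=\Theta(\log\log k)$ | $\beta=\Theta(\log^{(j)}k)$ |
| fixed non-integer $\beta>1$ | $\alpha=\Theta((\log k)^{1/\lfloor\beta\rfloor})$ | $\alpha=(2+o(1))\log^*k$ |

The lower bounds are unconditional and apply to all routings, however they are computed. They limit guarantees relative to the fractional solution and are not hardness results.

One of our two constructions adapts the nested attachments along parallel paths from [2]; a related dyadic construction appears in [5]. The other stacks set cover instances whose sizes grow like a tower. That idea, and the repeated covering in our algorithm, go back to the $\log^*$ bounds for the asymmetric center problem [1], [11].

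Section II fixes the model. Section III presents the constructions and Section IV the rounding algorithm. They are combined in Section V. Section VI treats Elmore delay.

## II. Fractional and integral routings

### A. Timing model

We are given an undirected routing graph $G$ with capacities $u(e)>0$ and delays $d(e)\ge0$. Blocked edges are deleted. A net has a source $s$ and at most $k$ sinks, where $k\ge2$. A Steiner tree $Y$ for a net uses one unit of capacity on each of its edges. We write $Y[v,w]$ for the $v$-$w$-path in $Y$ and $d_Y(v)$ for the total delay of $Y[s,v]$.

The acyclic timing graph $D$ is as in [6]. Its vertices are the primary inputs, the primary outputs, and the input pins of circuits. A circuit may have several inputs and outputs. There is an arc $(w,v)$ if $v$ is a sink of a net driven by the primary input $w$, or by the circuit with input $w$. The delay of this arc is a constant nonnegative gate delay plus $d_Y(v)$, where $Y$ is the tree of that net. We assume that every sink lies on an input-output path. The *depth* is the maximum number of arcs on a path in $D$.

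A *routing* chooses one Steiner tree per net. Its *congestion* is the maximum ratio of load to capacity. Its *cycle time* is the maximum delay of an input-output path.

A *fractional routing* chooses a probability distribution on Steiner trees for each net. Its congestion and cycle time are computed from the expected loads and the expected arc delays. These are the quantities that [6] constrains, here with all inputs arriving at time 0 and one common required arrival time. We omit the auxiliary arrival time intervals of [6].

### B. Attainable pairs

Logarithms have base 2. Let $\lg x:=\max\{1,\log x\}$, let $\lg^{(j)}$ be its $j$-fold iterate, and let $\lg^*x$ be the least $j\ge 0$ with $\lg^{(j)}x=1$.

Let $L\in\mathbb N\cup\{\infty\}$. We call $(\alpha,\beta)$ *attainable for $(k,L)$* if there is a constant $C$ with the following property. Take any instance with at most $k$ sinks per net, depth at most $L$, and capacities at least $C\lg|E(G)|$. If it has a fractional routing with congestion at most 1 and cycle time at most $T$, where $T>0$, then it has a routing with congestion at most $\beta$ and cycle time at most $\alpha T$.

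We write

- $\beta^*(\alpha;k,L)$ for the infimum of all $\beta$ with $(\alpha,\beta)$ attainable,
- $\alpha^*(\beta;k,L)$ for the corresponding infimum of all $\alpha$, and
- $\gamma^*(k,L)$ for the infimum of all $\gamma$ with $(\gamma,\gamma)$ attainable.

A single saturated edge shows that $\beta^*\ge1$.

## III. Lower bound constructions

### A. From one net to a chip

An *$(\alpha,\beta)$-gadget of spread $B$* consists of

- a graph $H$ with nonnegative integer delays and prices $y_e\ge0$,
- one net with pins at distinct vertices,
- a rational distribution $\mu$ on its Steiner trees, and
- a number $\delta>0$ and integers $\kappa_v\in\{1,\dots,B\}$ for the sinks, at least one of which is 1.

With $y(Y):=\sum_{e\in E(Y)}y_e$, we require:

(G1) $\mathbb E_\mu[y(Y)]\le1$, and $\mathbb E_\mu[d_Y(v)]\le\delta\kappa_v$ for every sink $v$.

(G2) Every Steiner tree $Y$ with $y(Y)<\beta$ has a sink $v$ with $d_Y(v)\ge\alpha\delta\kappa_v$.

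Thus $\delta\kappa_v$ is the delay budget of $v$. Violating a small budget once hardly affects the cycle time, so we build a netlist in which violations accumulate.

*Lemma 1:* Suppose that there is an $(\alpha,\beta)$-gadget with at most $k$ sinks and spread $B\le L$. Then no pair $(\alpha',\beta')$ with
$$\alpha'<\frac{\alpha B}{2B-1}\qquad\text{and}\qquad\beta'<\beta$$
is attainable for $(k,L)$. This holds even for subgraphs of a two-layer grid with unit edge delays.

PROOF. Let $x_e:=\Pr_\mu[e\in E(Y)]$. Deleting the edges with $x_e=0$ preserves (G1) and (G2). Take disjoint copies $H_0,\dots,H_{B-1}$ of $H$. Number all their vertices $1,\dots,\nu$ and all their edges $e_1,\dots,e_n$. Let $\Lambda$ and $M$ be large integers such that all $Mx_e$ are integers.

*Routing graph.* Layer 1 is horizontal and layer 2 is vertical. Vertex $w$ becomes a *bar*: the path on layer 1 in row $w$ from column 0 to column $2n$.

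Edge $e_i=\{w,w'\}$ becomes a *loop*. It leaves bar $w$ in column $2i-1$ and runs on layer 2 to row $\nu+1+\Lambda d(e_i)$. There it moves to column $2i$ on layer 1, and it returns on layer 2 to bar $w'$. Including vias, its length is between $2\Lambda d(e_i)$ and $2\Lambda d(e_i)+2\nu+5$.

The loops are pairwise disjoint and meet bars only at their ends. Let $G$ consist of the bars and loops. Bar edges get capacity $M$, and the edges of the loop of $e$ get capacity $Mx_e$.

*Netlist.* Group $\tau$ consists of $M$ copies of the net of $H_\tau$, with pins in column 0 of the respective bars. The sources of group 0 are primary inputs. For $\tau\ge1$, the sources of group $\tau$ are the outputs of one circuit $c_\tau$ with gate delay zero.

Sink $v$ of a net in group $\tau$ is an input of $c_{\tau+\kappa_v}$ if $\tau+\kappa_v<B$, and a primary output otherwise. Since some $\kappa_v$ equals 1, every sink lies on an input-output path. Each such path has at most $B$ arcs, and the numbers $\kappa_v$ of its sinks sum to a value in $[B,2B-1]$.

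*Fractional routing.* A tree $Y$ in $H_\tau$ lifts to a tree in $G$ by taking its bars and loops. The delay of $v$ is then at most $2\Lambda d_Y(v)+c$, where $c$ is independent of $\Lambda$ and $M$. Lifting $\mu$ for every net gives congestion at most 1 and cycle time at most
$$T:=(2B-1)(2\Lambda\delta+c).$$

*Integral routings.* Consider a routing with congestion at most $\beta'$. For a net in group $\tau$, let $F$ be the set of edges of $H_\tau$ whose entire loop belongs to its tree. The sum of $y(F)$ over the group is at most $\beta'M\sum_ey_ex_e\le\beta'M$. Hence some net of the group has $y(F)<\beta$.

A path between two pins traverses every loop that it enters completely. So $F$ connects the pins of this net. Let $Y$ be a shortest-path tree in $F$ from the source to the sinks. Then $y(Y)<\beta$, and the routed delay of each sink $v$ is at least $2\Lambda d_Y(v)$. By (G2), every group therefore contains a *late* sink $v$, with delay at least $2\Lambda\alpha\delta\kappa_v$.

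Start with a late sink of group 0. Whenever the current sink is an input of $c_\tau$, continue to a late sink of group $\tau$. This gives an input-output path of delay at least $2\Lambda\alpha\delta B$, which exceeds $\alpha'T$ for large $\Lambda$. Finally, increasing $M$ makes all capacities arbitrarily large without changing $G$. ∎

### B. Equal budgets

Our first gadget has spread 1, so Lemma 1 loses nothing and produces an instance of depth 1. It forces some signal to pass through $j$ other sinks.

*Lemma 2:* Let $j,t\ge1$ and $a\ge2$ be integers, and let $c:=1+jt\log(3a)$. If $\lg^{(j)}k\ge2c$, there is an $(\alpha,t)$-gadget of spread 1 with at most $k$ sinks and
$$\alpha=\frac{2j+1}{1+2j^2/a}.$$

PROOF. Set $P_0:=1$ and, for $r=1,\dots,j$,
$$f_r:=jtP_{r-1},\qquad P_r:=P_{r-1}\binom{af_r}{f_r}.$$
Let $I$ be a set of size $af_j$. Since $f_r$ divides $f_j$, we can partition $I$ into $af_r$ blocks of equal size. Let $\mathcal F_r$ be the family of all unions of exactly $f_r$ of these blocks. Each member of $\mathcal F_r$ contains a $1/a$ fraction of $I$. Each subset of $I$ of size at most $f_r$ lies in some member.

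*Graph.* For every $i\in I$ we build a tree $K_i$. These trees share only the source $s$. The other vertices of $K_i$ are the tuples $(i;S_1,\dots,S_{r-1})$ with $1\le r\le j$ and $S_l\in\mathcal F_l$. Such a vertex is joined to $(i;S_1,\dots,S_{r-2})$, or to $s$ if $r=1$, by an edge of *level* $r$. This edge has delay 0 and price $1/(jP_{r-1})$. Each $K_i$ has $P_{r-1}$ edges of level $r$, and hence total price 1.

The sinks are the $P_j$ tuples $(S_1,\dots,S_j)\in\mathcal F_1\times\dots\times\mathcal F_j$. Such a sink has a *connector* of delay 1 to $(i;S_1,\dots,S_{j-1})$ for every $i\notin S_1\cup\dots\cup S_j$. It also has a *bypass* of delay $2j+1$ to $s$. Connectors and bypasses have price 0.

*Property (G1).* Choose $i\in I$ uniformly at random and take $K_i$. Attach every sink by its connector to $K_i$ if it has one, and by its bypass otherwise. A given sink needs its bypass with probability at most $j/a$. So (G1) holds with $\kappa\equiv1$ and $\delta:=1+2j^2/a$.

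*Property (G2).* Let $y(Y)<t$. Then $Y$ has fewer than $f_r$ edges of level $r$. Choose $S_r^*\in\mathcal F_r$ containing every $i$ for which $Y$ uses a level-$r$ edge of $K_i$. We claim that $v^*:=(S_1^*,\dots,S_j^*)$ has delay at least $2j+1$.

This is clear if $Y[v^*,s]$ uses a bypass. Otherwise, let $v^*=v_0,v_1,\dots,v_n$ be the sinks on this path, whose delay is then $2n+1$. Let $\varphi(v)$ be the length of the longest common prefix of $v$ and $v^*$.

Suppose that $\varphi(v_l)=r\ge1$. The path leaves $v_l$ into some $K_i$ with $i\notin S_r^*$, at or below the vertex $(i;S_1^*,\dots,S_{r-1}^*)$. The edge above that vertex has level $r$, so it is not in $Y$. The path must therefore visit another sink before reaching $s$, and this sink satisfies $\varphi(v_{l+1})\ge r-1$. As $\varphi(v_0)=j$, we get $n\ge j$.

*Size.* From $\binom{af}{f}\le(3a)^f$ we obtain $\log P_r\le cP_{r-1}$. Put $Q_r:=2cP_r$. Since $c\ge2$, we have $2c\le2^c\le2^{Q_{r-1}/2}$, and thus
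$$Q_r\le2c\cdot2^{Q_{r-1}/2}\le2^{Q_{r-1}}.$$
Together with $1<Q_0\le\lg^{(j)}k$, this gives $P_j\le Q_j\le k$. ∎

### C. Budgets on many scales

Deep logic allows the sinks of one net to have very different budgets. A sink with a small budget then cannot be reached through a sink with a much larger one.

*Lemma 3:* Let $t\ge1$ and $a\ge2$ be integers, let $0<\eta<1$, and set
$$\rho:=\Big\lceil2(t+1)\ln\frac{t+1}{\eta}\Big\rceil,\qquad R:=\rho\binom{at}{t}\le\rho(3a)^t.$$
If $2^R\le k$ and $a^R\le L$, then no pair $(\alpha,\beta)$ with $\alpha\le a/4$ and $\beta<t+1-\eta$ is attainable for $(k,L)$.

PROOF. By Lemma 1, it suffices to construct an $(a/2,\,t+1-\eta)$-gadget with $2^R-1$ sinks and spread $a^{R-1}$.

*Graph.* Let $|I|=at$. For each $i\in I$ there is a *lane*, that is, a path $s=(i,0),(i,1),\dots,(i,2^R)$. Its edges have delay 0 and price $2^{-R}$. Let $S_0,\dots,S_{R-1}$ be a sequence of $\rho$ *phases*, each of which lists all $t$-element subsets of $I$.

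For $0\le\ell<R$ and every dyadic interval $J\subseteq[0,2^R]$ of length $2^{R-\ell}$, there is a sink $v_J$ of *level* $\ell$. For each $i\notin S_\ell$, it has a connector of delay $a^\ell$ to lane $i$ at the midpoint of $J$. It also has a bypass of delay $a^{\ell+1}$ to $s$. These edges have price 0. We set $\kappa_{v_J}:=a^\ell$ and $\delta:=2$.

*Property (G1).* Take a uniformly random lane. Attach each sink to it if possible, and use the bypass otherwise. The price is 1. A sink of level $\ell$ uses its bypass with probability $1/a$, so its expected delay is at most $2a^\ell$.

*Property (G2).* Let $Y$ be a tree in which, for all $\ell$, every sink of level $\ell$ has delay less than $a^{\ell+1}$. We show $y(Y)\ge t+1-\eta$. Say that a lane *covers* an interval if all its edges in that interval belong to $Y$.

For $v_J$ of level $\ell$, the path $Y[v_J,s]$ begins with a connector to a lane $i\notin S_\ell$. All connectors at the other interior points of $J$ have delay at least $a^{\ell+1}$. Hence the path follows lane $i$ to an end of $J$. We conclude:
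$$\text{some lane outside }S_\ell\text{ covers one half of }J.\tag{1}$$

Let $J_0:=[0,2^R]$, and let $J_{\ell+1}$ be a uniformly random half of $J_\ell$. Let $A_\ell$ be the set of lanes covering $J_\ell$. Then $A_0\subseteq A_1\subseteq\dots\subseteq A_R$ and $y(Y)=\mathbb E|A_R|$. Define the deficit $\Delta_\ell:=\max\{0,t+1-|A_\ell|\}$.

Consider a phase starting at level $\ell_0$, and condition on $J_{\ell_0}$. If $\Delta_{\ell_0}>0$, the phase contains a level $\ell$ with $A_{\ell_0}\subseteq S_\ell$. By (1), the set $A_{\ell+1}$ contains a lane outside $A_{\ell_0}$ with probability at least $\frac12$. So the expected deficit drops during the phase by at least $\frac12\ge\Delta_{\ell_0}/(2t+2)$. After $\rho$ phases,
$$\mathbb E[\Delta_R]\le(t+1)\Big(1-\frac1{2t+2}\Big)^{\rho}\le\eta.$$
Therefore $y(Y)\ge t+1-\eta$. ∎

## IV. Rounding with repair

Selecting one of the trees of a given fractional solution, as the rounding step of [6] does, cannot match these bounds. Suppose that each sink has a private short connection and a private long one, and that one random sink is sent the long way. Then every available tree has a sink whose delay is almost $k$ times its average.

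We therefore combine pieces of several trees. The key point is that a late sink need not be reconnected to the source. It suffices to connect it to a pin that is already served and has no larger budget.

### A. Linking sinks within a tree

Let the sinks of a net have budgets $b_v>0$ with at most $q$ distinct values. Set $b_s:=0$ and
$$h:=2\min\{q,\lceil\log(k+1)\rceil\}.\tag{2}$$

*Lemma 4:* Given a Steiner tree $Y$ and a set $W$ of sinks, one can compute in polynomial time a map $\pi\colon W\to W\cup\{s\}$ such that

(a) $b_{\pi(v)}\le b_v$ for all $v\in W$,

(b) iterating $\pi$ from any $v\in W$ leads to $s$, and

(c) each edge lies on at most $h$ of the *links* $Y[v,\pi(v)]$.

PROOF. List $W\cup\{s\}$ in depth-first order, beginning with $s$. The pins below an edge $e$ form an interval of this list. A link through $e$ must span one of the at most two gaps between consecutive entries that bound this interval. So it suffices that every gap is spanned by at most $h/2$ links. We give one construction for each term in (2).

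First, let $\pi(v)$ be the last pin before $v$ whose budget is at most $b_v$. The links of sinks with equal budgets span disjoint sets of gaps. Hence each gap is spanned at most $q$ times.

Second, run a knockout tournament that merges adjacent blocks of the list in $\lceil\log(k+1)\rceil$ rounds, similar to the merging in [9]. In every match the smaller budget wins, with ties broken arbitrarily, and $\pi$ maps the loser to the winner. The source wins the tournament. The links of one round lie in disjoint blocks, so each gap is spanned at most once per round. ∎

### B. Rounding a single net

Let $\mu$ be a distribution on Steiner trees with $\mathbb E_\mu[d_Y(v)]\le b_v$ for all sinks $v$, and let $x_e:=\Pr_\mu[e\in E(Y)]$. Algorithm 1 takes a schedule $(t_1,\theta_1),\dots,(t_n,\theta_n)$ of sample sizes $t_r\in\mathbb N$ and thresholds $\theta_r>1$.

**Algorithm 1** Rounding with repair

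```
1: F ← ∅,  X_0 ← {s}
2: for r = 1,...,n do
3:     X_r ← X_{r-1}
4:     repeat t_r times
5:         draw Y from μ, independently of all previous draws
6:         W ← {sinks v : d_Y(v) ≤ θ_r b_v},  X_r ← X_r ∪ W
7:         if r = 1 then add E(Y) to F
8:         else compute π for (Y, W) by Lemma 4 and
                add Y[v, π(v)] to F for all v ∈ W \ X_{r-1}
9: if some sink is not in X_n then restart
10: return a shortest-path tree Z in F from s to the sinks
```

*Lemma 5:* Let $p_r:=\theta_r^{-t_r}$ and $\sigma_r:=\theta_1+2(\theta_2+\dots+\theta_r)$, and assume $kp_n<1$. The output of Algorithm 1 always satisfies $d_Z(v)\le\sigma_nb_v$ for all sinks $v$. For every edge $e$,
$$\Pr[e\in E(Z)]\le\frac{t_1+h\sum_{r=2}^nt_rp_{r-1}}{1-kp_n}\cdot x_e.\tag{3}$$

PROOF. We show by induction that, after round $r$, every $v\in X_r$ has distance at most $\sigma_rb_v$ from $s$ in $F$. This is clear for $r=1$.

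For $r\ge2$, let $v\in W\setminus X_{r-1}$ for a tree $Y$ of round $r$. Follow $\pi$ from $v$ to the first pin $w\in X_{r-1}$. All links on the way were added to $F$, and $b_w\le b_v$. Their union is a connected subgraph of $Y$, so it contains $Y[v,w]$. Since $v,w\in W\cup\{s\}$, this path has delay at most $d_Y(v)+d_Y(w)\le2\theta_rb_v$. The distance of $w$ is at most $\sigma_{r-1}b_w\le\sigma_{r-1}b_v$, which completes the induction.

Now consider one pass through lines 1–8. By Markov's inequality, a fixed sink lies outside $X_r$ with probability at most $p_r$. Round 1 adds $e$ with probability at most $t_1x_e$.

A tree $Y$ of round $r\ge2$ determines $W$ and $\pi$, and it is independent of $X_{r-1}$. Given $Y$ with $e\in E(Y)$, line 8 adds $e$ only if one of at most $h$ specific sinks lies outside $X_{r-1}$. Thus this tree adds $e$ with probability at most $hp_{r-1}x_e$.

A pass succeeds with probability at least $1-kp_n$. Summing over all trees and conditioning on success gives (3). ∎

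### C. Rounding all nets

By (3), a round can afford exponentially more samples than its predecessor. This is the source of the iterated logarithms.

*Theorem 6:* Let $0<\epsilon\le1$, and let $j,t\ge1$ be integers. Define $h$ by (2) with $q:=1+\lceil\log_{1+\epsilon}(L/\epsilon)\rceil$, where $q=\infty$ if $L=\infty$. Set
$$g:=\Big\lceil\frac1{\log(1+\epsilon)}\Big\rceil,\qquad z:=\Big\lceil\max\Big\{\lg^{(j)}k,\ \log\frac{4gh}{\epsilon}\Big\}\Big\rceil.$$
Then the pair
$$\alpha=(1+\epsilon)^3\big(\min\{4^{z/t},\,3\cdot2^{z/t}\}+2j-2\big),\qquad\beta=(1+\epsilon)^3t$$
is attainable for $(k,L)$. Capacities of at least $3\epsilon^{-2}\ln(2|E(G)|)$ suffice. For fixed $\epsilon$ and an explicitly listed fractional routing, the routing can be found in expected time polynomial in the input size and $t$.

PROOF. *Budgets.* Let $L'\le L$ be the actual depth and $\bar d_v\le T$ the expected delay of sink $v$. Let $b_v$ be the least number $(1+\epsilon)^i\epsilon T/L'$, with integer $i\ge0$, that is at least $\bar d_v$. There are at most $q$ distinct budgets, and $b_v\le(1+\epsilon)\bar d_v+\epsilon T/L'$. On every path in $D$, the gate delays and budgets therefore sum to at most $(1+\epsilon)^2T$.

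*Schedule.* We begin in one of two ways, whichever contributes less to $\sigma_n$:

- One round $(t,4^{z/t})$. It contributes $4^{z/t}$ to $\sigma_n$ and $t$ to the numerator in (3).
- Two rounds $(t,2^{z/t})$ and $(2t,2^{z/t})$. They contribute $3\cdot2^{z/t}$ to $\sigma_n$ and $t+2th2^{-z}\le t+t\epsilon/2$ to the numerator.

In both cases, the last of these rounds has $p_r=4^{-z}$.

Let $z_1:=z$ and $z_{i+1}:=2^{z_i}$. Let $j'$ be the first index with $z_{j'}\ge\log k$. Since $z\ge\lg^{(j)}k$, we have $j'\le j$. For $i=2,\dots,j'$, append the round $(2gz_i,1+\epsilon)$, which has $p_r\le4^{-z_i}$.

The appended rounds contribute at most $(2j-2)(1+\epsilon)$ to $\sigma_n$. Their contribution to the numerator is at most
$$h\sum_{i=2}^{j'}2g\,2^{z_{i-1}}4^{-z_{i-1}}\le4gh2^{-z}\le\epsilon.$$
Moreover, $kp_n\le2^{-z_{j'}}\le2^{-z}\le\epsilon/8$. So the factor in (3) is at most
$$t\,\frac{1+3\epsilon/2}{1-\epsilon/8}\le(1+\epsilon)^2t.$$

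*Rounding.* Run Algorithm 1 independently for all nets. By Lemma 5, the cycle time is always at most $\sigma_n(1+\epsilon)^2T\le\alpha T$.

The load of $e$ is a sum of independent 0/1 variables with expectation at most $(1+\epsilon)^2t\,u(e)$. By the Chernoff bound, it exceeds $\beta u(e)$ with probability at most $\exp(-\epsilon^2u(e)/3)\le1/(2|E(G)|)$. Thus the congestion is at most $\beta$ with probability at least $\frac12$, and we repeat until this happens. The running time is polynomial because $z_i<k$ for $2\le i\le j'$. ∎

## V. Overall trade-off

We now combine the bounds for linear delays. First we fix the loss in cycle time.

*Theorem 7:* Fix an integer $j\ge1$ and $\alpha\in(2j-1,2j+1)$. Then
$$\beta^*(\alpha;k,L)=\Theta\big(\lg^{(j)}k+\lg\lg\min\{k,L\}\big),$$
where the constants depend only on $\alpha$.

PROOF. Let $m:=\min\{k,L\}$. For the upper bound, fix $\epsilon$ with $(1+\epsilon)^3(2j-1+\epsilon)\le\alpha$. In Theorem 6 we have $h=\mathcal O(\lg m)$, and hence $z=\mathcal O(\lg^{(j)}k+\lg\lg m)$. The choice $t:=2gz$ gives $4^{z/t}\le1+\epsilon$ and $\beta=\mathcal O(z)$.

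For the lower bound, we treat the two terms separately. As $\beta^*\ge1$, we may assume that the term in question is large.

For the first term, fix $a\ge 2$ with $(2j+1)/(1+2j^2/a)>\alpha$. Lemma 2 applies with some $t=\Omega(\lg^{(j)}k)$, and Lemma 1 gives $\beta^*\ge t$.

For the second term, use Lemma 3 with $a:=\lceil4\alpha\rceil$ and $\eta:=\frac12$. Then $R\log a\le2^{\mathcal O(t)}$. Thus $2^R\le a^R\le m$ holds for some $t=\Omega(\lg\lg m)$, and $\beta^*\ge t$. ∎

*Theorem 8:* As $k\to\infty$,
$$\gamma^*(k,\infty)=(1+o(1))\frac{\log\log k}{\log\log\log k}.$$
For every fixed non-integer $\beta>1$,
$$\alpha^*(\beta;k,\infty)=\Theta\big((\log k)^{1/\lfloor\beta\rfloor}\big).$$

PROOF. Apply Theorem 6 with fixed $\epsilon$ and $j:=\lg^*k$. Then $2^z=\mathcal O(\log k)$. So for every $t$, the pair
$$\Big(\mathcal O\big((\log k)^{1/t}+\lg^*k\big),\ (1+\epsilon)^3t\Big)\tag{4}$$
is attainable, with a constant that depends only on $\epsilon$.

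Let $\lambda:=\log\log k/\log\log\log k$. For $t:=\lceil(1+\epsilon)\lambda\rceil$ we have $(\log k)^{1/t}\le(\log\log k)^{1/(1+\epsilon)}$. The first entry of (4) is then $o(\lambda)$, so $\gamma^*\le((1+\epsilon)^4+o(1))\lambda$.

Conversely, use Lemma 3 with $t:=\lfloor(1-\epsilon)\lambda\rfloor$, $a:=4t$, and $\eta:=\frac12$. Then
$$\log R\le t\log(12t)+\mathcal O(\log t)=(1-\epsilon+o(1))\log\log k.$$
For large $k$ we get $2^R\le k$, so $(t,t)$ is not attainable. Since $\epsilon$ can be arbitrarily small, the first statement follows.

For the second statement, set $t:=\lfloor\beta\rfloor$. The upper bound is (4) with $\epsilon$ so small that $(1+\epsilon)^3t\le\beta$. For the lower bound, fix $0<\eta<t+1-\beta$, which makes $\rho$ a constant. Then apply Lemma 3 with $a:=\lfloor\frac13((\log k)/\rho)^{1/t}\rfloor$. ∎

*Theorem 9:* Fix $L\in\mathbb N$ and $\beta>1$. As $k\to\infty$, both $\alpha^*(\beta;k,L)$ and $\gamma^*(k,L)$ equal $(2+o(1))\lg^*k$.

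PROOF. Apply Theorem 6 with $t:=1$, $j:=\lg^*k$, and any fixed $\epsilon$ satisfying $(1+\epsilon)^3\le\beta$. Now $h$ and $z$ are bounded independently of $k$. Hence $(2(1+\epsilon)^3\lg^*k+\mathcal O(1),\,\beta)$ is attainable. As $\epsilon$ can be arbitrarily small, both upper bounds follow.

For the lower bounds, let $\ell:=\lg^*k$ and $j:=\ell-\lg^*(\ell^3)-1=(1-o(1))\ell$. Then
$$\lg^*(\lg^{(j)}k)=\ell-j>\lg^*(\ell^3),$$
so $\lg^{(j)}k>j^3$. In Lemma 2, choose $a:=2j^3$ and $t:=3j$. Then $2c=\mathcal O(j^2\log j)$, which is at most $j^3$ for large $k$. The gadget has spread 1 and $\alpha=(2j+1)/(1+1/j)>2j-1$. By Lemma 1, the pair $(2j-1,3j-1)$ is not attainable, even for $L=1$. ∎

## VI. Elmore delay

Algorithm 1 relies on the fact that adding a branch does not slow down other sinks. This fails for the second delay model of [6]. There, with $Y$ oriented away from $s$,
$$d_Y(v)=\mathrm{res}(s)\,C_Y(s)+\sum_{e=(x,x')\in E(Y[s,v])}\mathrm{res}(e)\Big(\frac{\mathrm{cap}(e)}2+C_Y(x')\Big),$$
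where $C_Y(x)$ is the wire and pin capacitance of the subtree rooted at $x$. We define attainability as before. Here, simple filtering is essentially optimal.

*Theorem 10:* In the Elmore delay model with arbitrary pin capacitances,
$$k-1\le\gamma^*(k,\infty)\le k+1.$$
Moreover, no pair $(\alpha,\beta)$ with $\alpha<k-1$ is attainable for $(k,\infty)$, however large $\beta$ is.

PROOF. By Markov's inequality and the union bound, with probability at least $1/(k+1)$ no sink of a net exceeds $k+1$ times its expected delay. Condition each net on this event and sample independently. The Chernoff bound shows that $(k+1,(1+\epsilon)(k+1))$ is attainable for all $\epsilon>0$.

For the lower bound, let $H$ have source $s$ and sinks $v_1,\dots,v_{k-1},w$. It has edges $\{s,v_i\}$ with $d=1$ and edges $\{v_i,w\}$ with $d=0$. Embed $H$ by bars and loops as in Lemma 1. Give all grid edges unit resistance and at most unit capacitance, and let $\mathrm{res}(s)=0$. Let $w$ have pin capacitance $K$ and the other sinks capacitance 1.

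The delay of a sink $v$ is $K$ times the number of edges shared by $Y[s,v]$ and $Y[s,w]$, plus a nonnegative term that is bounded independently of $K$.

In any tree, $Y[s,w]$ first traverses the loop of some edge $\{s,v_i\}$. It then passes through both points where loops meet the bar of $v_i$. The path $Y[s,v_i]$ must use one of these points, so it shares the whole first loop. Thus $d_Y(v_i)\ge2\Lambda K$.

For the fractional routing, choose $i$ uniformly at random and lift the tree with edges $\{s,v_1\},\dots,\{s,v_{k-1}\}$ and $\{v_i,w\}$. Measure delays in units of $2\Lambda K$, and let first $K$ and then $\Lambda$ tend to infinity. The expected delay of each $v_l$ tends to $1/(k-1)$, and that of $w$ tends to 1.

Finally, chain $n$ copies of this net and make all capacities arbitrarily large. The sinks $v_1,\dots,v_{k-1}$ of each copy but the last are the inputs of a zero-delay gate driving the next copy. All remaining sinks are primary outputs. Every routing has cycle time at least $n$, whereas the fractional cycle time tends to $1+(n-1)/(k-1)$. The ratio tends to $k-1$ as $n\to\infty$. ∎

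## VII. Conclusion

The fractional guarantee of [6] cannot be rounded with a constant loss in both cycle time and congestion, even with exact oracles and arbitrarily large capacities. For linear delays, however, the loss grows extremely slowly with the net size, provided that rounding may combine pieces of different trees. For Elmore delay it is linear in the net size.

Our instances are worst-case constructions with long detours and huge nets, and they do not contradict the experiments in [6]. We have not tested Algorithm 1 experimentally. We leave open the behavior when $\alpha\ge3$ is an odd integer, the case of integer $\beta$ at unbounded depth, and the gap on planar routing graphs.
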